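# On the Worst-Case Weight Spectrum of Pre-transformed Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random upper-triangular pre-transformation greatly reduces the number of low-weight codewords of the Reed-Muller code RM$(m,r)$. We study the worst pre-transformation. Let $d=2^{m-r}$, fix an integer $k\ge1$, and keep $r/m$ bounded away from 0 and 1. Li et al. showed that the logarithm of the number of RM codewords of weight at most $2^kd$ lies between $\Omega(m^{k+1})$ and $O(m^{k+2})$. We prove that it is $O(m^{k+1})$ after every linear pre-transformation, including the identity, so the order of their lower bound cannot be improved. We also construct nonlinear pre-transformations for which it is $(1+o(1))\,r\binom{m-r}{k+1}=\Theta(m^{k+2})$, and prove that this is the maximum. Both upper bounds hold for Hamming balls with any center.

## I. Introduction

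Under successive cancellation list (SCL) decoding [2] with a large list, the performance of polar codes [1] is limited by their low-weight codewords. A common remedy is to multiply the input of the polar transform by an upper-triangular matrix. Polarization-adjusted convolutional (PAC) codes [3] do this with the rate profile of a Reed-Muller (RM) code. No such pre-transformation lowers the minimum distance [4], and the average weight spectrum of a random one can be computed recursively [5].

Li, Ye, Zhang, Wang, Yan and Ma [6] quantified the gain. Let $A(w)$ be the number of codewords of RM$(m,r)$ of weight at most $w$, and let $d=2^{m-r}$. For fixed $k$ and $r/m$ bounded away from 0 and 1, their Theorem 1 states that
$$\Omega(m^{k+1})\le\log A(2^kd)\le O(m^{k+2}).\tag{1}$$
They showed that a random pre-transformation lowers the expected count to $2^{\Theta(m)}$. They also proved that, for decreasing polar codes, it does not increase the expected number of minimum-weight codewords.

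Two questions remain. Which side of (1) is correct? And can a particular pre-transformation make the spectrum much worse above the minimum weight? The results on individual pre-transformations in [7]–[9] concern the minimum weight. The upper bound in (1) uses the derivative method of Kaufman, Lovett and Porat [10], refined in [11], [12]. That method gives the right order for constant $r$, but loses a factor in the exponent when $r$ grows. It also needs derivatives in arbitrary directions to lower the degree, a property that pre-transformation does not preserve.

In this paper we answer both questions in the order sense. We also allow nonlinear pre-transformations, in which a frozen bit is an arbitrary function of the earlier bits. For fixed $k\ge1$ and $r/m$ as above, the situation is as follows.

| Pre-transformation | Logarithm of the number of codewords of weight $\le2^kd$ | Reference |
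|---|---|---|
| random linear (expected number) | $\Theta(m)$ | [6] |
| none | $\Theta(m^{k+1})$ | Theorem 2 |
| worst linear | $\Theta(m^{k+1})$ | Theorem 2 |
| worst nonlinear | $r\binom{m-r}{k+1}+O(m^{k+1})$ | Theorem 1 |

Thus each exponent in (1) is the exact worst case for a natural class of codes. We know of no earlier bound of this kind that holds for every pre-transformation.

Our proofs count the information bits at which a successive decoder is undecided. A related viewpoint is used for random noise in [13]. We also use the sunflower argument of Erdős and Rado [14], the greedy Ramsey argument of Erdős and Szekeres [15], and a recursion on the radius in the spirit of [11].

Section II describes the codes. Section III states the results and outlines the proofs, and Section IV concludes. Full proofs are in the appendices.

## II. Background

### A. Rows as Monomials

Let $N=2^m$ and $[m]=\{0,\dots,m-1\}$. A *word* is a function $c:\mathbb F_2^m\to\mathbb F_2$. We identify it with its support, so $|c|$ is its Hamming weight.

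For $I\subseteq[m]$, row number $1+\sum_{j\in I}2^j$ of the polar transform is the monomial $f_I=\prod_{j\notin I}x_j$, of weight $2^{|I|}$ [16]. We order sets as their rows are ordered: $I<J$ if $\max(I\triangle J)\in J$. Every word has a unique expansion $c=\sum_Iu_I(c)f_I$. For $c\ne0$, its *leading set* $\operatorname{ld}(c)$ is the first $I$ with $u_I(c)=1$.

Let $c^0,c^1$ be the restrictions of $c$ to $x_{m-1}=0,1$. Since $c=x_{m-1}(c^0+c^1)+c^0$,
$$\operatorname{ld}(c)=\begin{cases}\operatorname{ld}(c^0+c^1)&\text{if }c^0\ne c^1,\\ \operatorname{ld}(c^0)\cup\{m-1\}&\text{if }c^0=c^1.\end{cases}\tag{2}$$

### B. Linear and Nonlinear Pre-transformations

A *pre-transformation* $T$ is a map $v\mapsto u$ of the form
$$u_I=v_I+\tau_I\big((v_J)_{J<I}\big).$$
It is *linear* if every $\tau_I$ is linear. The linear ones are the upper-triangular matrices of [6].

Put $s=m-r$ and $d=2^s$. The code $\mathcal C_T$ consists of the words $\sum_Iu_If_I$ obtained from inputs with $v_I=0$ whenever $|I|<s$. The identity gives RM$(m,r)$.

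Call a set of words *$s$-separated* if $|\operatorname{ld}(c+c')|\ge s$ for all distinct members $c,c'$. This property is invariant under translation. Every $\mathcal C_T$ is $s$-separated, because $T$ preserves the first position at which two inputs differ.

Conversely, every $s$-separated set lies in some $\mathcal C_T$. On such a set, each coefficient $u_I$ with $|I|<s$ is a function of the earlier coefficients $u_J$ with $|J|\ge s$. We extend this function arbitrarily to define $\tau_I$, and put $\tau_J=0$ for $|J|\ge s$.

## III. The Largest Number of Low-Weight Codewords

### A. Notation

Logarithms have base 2. Let $A(w,T)$ be the number of words of $\mathcal C_T$ of weight at most $w$, and define the list size
$$L(\lambda,T)=\max_y|\{c\in\mathcal C_T:|c+y|\le\lambda d\}|\ge A(\lambda d,T).$$
The real number $\lambda\ge1$ is fixed, and
$$k=\lfloor\log\lambda\rfloor,\qquad t=\max\{p\in\mathbb Z:2^{k+1}(1-2^{-p})\le\lambda\}.$$
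In particular, $t=1$ when $\lambda=2^k$. The number $\epsilon>0$ is a constant, sufficiently small in terms of $\lambda$. Implied constants depend only on the fixed parameters, and never on $m$, $r$ or $T$. Our lower bounds assume that
$$0<\alpha_1<r/m<\alpha_2<1\quad\text{for constants }\alpha_1,\alpha_2,\text{ and }m\to\infty.\tag{3}$$
The upper bounds hold for all $0\le r\le m$.

An *$I$-graph* is a set of the form
$$P=\{x:x_j=\phi_j(x_0,\dots,x_{j-1})\text{ for all }j\notin I\},$$
where the functions $\phi_j$ are arbitrary. The projection $\pi_I$ onto the coordinates in $I$ maps $P$ bijectively onto $\mathbb F_2^I$. For a word $E$, define
$$\rho_I(E)=2^{-|I|}\max\{|P\cap E|:P\text{ is an }I\text{-graph}\}.$$
We call $I$ *heavy* for $E$ if $|I|\ge s$ and $\rho_I(E)\ge(1-\epsilon)/2$. We call $J$ a *core* of $E$ if $|J|=s+k$ and $\rho_J(E)\ge1-2\epsilon$.

### B. Counting words through their heavy sets

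**Lemma 1.**

(a) An $I$-graph has leading set $I$, and every word with leading set $I$ contains an $I$-graph.

(b) An $I$-graph and a $J$-graph share at most $2^{|I\cap J|}$ points.

(c) If $I_1,\dots,I_p$ are distinct sets of size $n$ and $P_i$ is an $I_i$-graph, then $|P_1\cup\dots\cup P_p|\ge2^{n+1}(1-2^{-p})$.

*Proof.* Part (a) follows from (2) by induction on $m$. In the first case of (2), each point of a graph inside $c^0+c^1$ has exactly one lift in $c$. In the second case we take both lifts.

For (b), every coordinate outside $I\cap J$ of a common point is determined by the earlier coordinates.

For (c), each of the $2^p-1$ nonempty sums of the $P_i$ has some $I_i$ as its leading set, so it has weight at least $2^n$. Each point of the union lies in exactly $2^{p-1}$ of these sums. ∎

Part (a) is a geometric form of the known inequality $|c|\ge2^{|\operatorname{ld}(c)|}$ [4], and (c) is Plotkin's averaging argument.

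**Lemma 2.** Let $\mathcal E$ be a set of words of weight at most $\lambda d$. Let $\mathcal I$ be a family of sets of size at least $s$ that contains $\operatorname{ld}(E+E')$ for all distinct $E,E'\in\mathcal E$. If every $E\in\mathcal E$ has at most $h$ heavy sets in $\mathcal I$, then
$$\log|\mathcal E|\le h+\lambda(m+1)/\epsilon.$$

*Proof.* See Appendix A. ∎

The next two lemmas locate the heavy sets.

**Lemma 3.** Fix an integer $h\ge0$. There is a constant $C=C(\lambda,\epsilon,h)$ with the following property. Let $|E|\le\lambda2^s$, and let $\mathcal I$ be a family of more than $Cm^h$ sets, each with $|I|\ge s$ and $\rho_I(E)\ge1/4$. Then there are $I\in\mathcal I$ and $J\subseteq[m]$ such that
$$|I\triangle J|>h\qquad\text{and}\qquad\rho_J(E)\ge(1-\epsilon)\,2^{|I\setminus J|}\rho_I(E).$$

*Proof.* See Appendix B. ∎

**Lemma 4.** A word $E$ of weight at most $\lambda d$ has at most $t$ cores. All but $O(m^{k+1})$ of its heavy sets have the form
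$$(J\setminus B)\cup\{b\},\qquad J\text{ a core of }E,\quad B\subseteq J,\quad|B|=k+1,\quad b\notin J.\tag{4}$$

*Proof.* If $E$ had $t+1$ cores, Lemma 1(c) would give
$$|E|\ge\big(2^{k+1}(1-2^{-t-1})-2^{k+1}(t+1)\epsilon\big)d>\lambda d.$$

Suppose that more than $Cm^{k+1}$ heavy sets are not of the form (4). Apply Lemma 3 to them with $h=k+1$. The resulting $I,J$ satisfy $\rho_J(E)\ge(1-\epsilon)^22^{|I\setminus J|-1}$. Since $\rho_J(E)\le1$, we get $|I\setminus J|\le1$. Moreover,
$$(1-\epsilon)^2\,2^{|I|+|J\setminus I|-1}\le2^{|J|}\rho_J(E)\le\lambda2^s.$$
As $\lambda<(1-\epsilon)^22^{k+1}$, this gives $|I|-s+|J\setminus I|\le k+1$.

But $|I\triangle J|\ge k+2$. Hence $|I|=s$, $|I\setminus J|=1$ and $|J\setminus I|=k+1$. Then $|J|=s+k$ and $\rho_J(E)\ge1-2\epsilon$, so $I$ has the form (4), a contradiction. ∎

### C. Low-weight codewords under arbitrary pre-transformations

**Theorem 1.** Fix $\lambda\ge1$. Every pre-transformation $T$, linear or not, satisfies
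$$\log L(\lambda,T)\le t\,r\binom{m-r}{k+1}+O(m^{k+1}).\tag{5}$$
Under (3), there is a pre-transformation $T$, not necessarily linear, with
$$\log A(\lambda d,T)\ge t\,r\binom{m-r}{k+1}-O(m^{k+1}).\tag{6}$$
If $\lambda=2^k$, the code in (6) can be chosen to contain the zero word.

*Proof.* By Lemma 4, a word of weight at most $\lambda d$ has at most $tr\binom{s+k}{k+1}+O(m^{k+1})$ heavy sets. By Lemma 2, the right side of (5) therefore bounds $\log|\mathcal E|$ for every $s$-separated set $\mathcal E$ of such words. This proves (5).

For (6), let $n=s+k+1$ and
$$U=\{x\in\mathbb F_2^n:(x_0,\dots,x_{t-1})\ne0\}.$$
Then $|U|=2^n(1-2^{-t})\le\lambda d$. Let $V$ be the span of the monomials $x_ig$, where $i<t$ and $g$ is a monomial of degree $k+1$ in $x_t,\dots,x_{n-1}$. Every nonzero member of $V$ is supported on $U$, and its leading set has size $n-k-2=s-1$.

For $\mathbf q=(q_n,\dots,q_{m-1})\in V^{m-n}$, define
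$$c_{\mathbf q}=U\cdot\prod_{j=n}^{m-1}(x_j+q_j).$$
This word has weight $|U|$. Let $b$ be the first index at which $\mathbf q$ and $\mathbf q'$ differ. Summing $c_{\mathbf q}+c_{\mathbf q'}$ over $x_{b+1},\dots,x_{m-1}$ gives
$$(q_b+q_b')\prod_{n\le j<b}(x_j+q_j),$$
which is nonzero and independent of $x_b$. By (2),
$$\operatorname{ld}(c_{\mathbf q}+c_{\mathbf q'})=\operatorname{ld}(q_b+q'_b)\cup\{b\},$$
a set of size $s$. The words $c_{\mathbf q}$ are therefore distinct and $s$-separated, so they lie in some $\mathcal C_T$. The logarithm of their number is $(r-k-1)\,t\binom{n-t}{k+1}$, which proves (6).

If $t=1$, then $U=x_0$ and $|\operatorname{ld}(c_{\mathbf q})|=n-1\ge s$. The set then stays $s$-separated when the zero word is added. ∎

**Remark 1.** For $\lambda=1$, the bound (5) is $r(m-r)+O(m)$. The minimum-weight codewords of RM$(m,r)$ already attain it. For $\lambda=2$, under (3), a nonlinear pre-transformation can raise the count from $2^{\Theta(m^2)}$ to $2^{\Theta(m^3)}$ without lowering the minimum distance.

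### D. Low-weight codewords under linear pre-transformations

The construction above chooses a new polynomial for each of about $r$ variables. We now show that linearity removes this factor $r$.

Put $\lambda'=(\lambda+2^{k+1})/2$. Call a word *$s$-plain* if it has weight at most $\lambda'2^s$ and has no core. Lemmas 2 and 4, applied with $\lambda'$, give
$$\log|\mathcal E|\le O(m^{k+1})\quad\text{for every }s\text{-separated set }\mathcal E\text{ of }s\text{-plain words}.\tag{7}$$

**Lemma 5.** There is a constant $C$ with the following property. Let $W$ be a word with $|W|\le2\lambda2^s$. Among any set of more than $2^{Cm}$ words $z$ with $|z\setminus W|\le\epsilon2^s$, there are two distinct words whose sum is $s$-plain.

*Proof.* See Appendix C. ∎

**Theorem 2.** Fix $\lambda\ge2$. Every linear pre-transformation $T$ satisfies
$$\log L(\lambda,T)\le O(m^{k+1}).\tag{8}$$
Under (3), the identity attains this order. In particular, $\log A(2^kd)=\Theta(m^{k+1})$ for every fixed $k\ge1$.

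*Proof.* The lower bound is the one in (1). We outline the proof of (8), which is given in Appendix D.

*Step 1.* By (7), only words with a core $J$ matter. Fixing $J$ and all coefficients up to $J$ costs $O(m^{k+1})$ bits.

*Step 2.* We sum the word over the variables outside $J$, and restore them one at a time.

*Step 3.* Restoring one variable never costs more than $O(m^{k+1})$ bits.

*Step 4.* If restoring a variable adds little weight but costs more than $Cm$ bits, Lemma 5 yields a plain word lying almost inside the current partial sum. By linearity, it belongs to one fixed separated space. Naming it costs $O(m^{k+1})$ bits and lowers the radius by $d/4$.

*Step 5.* We do this at the last such variable and use induction on the radius. ∎

### E. Pre-transformed polar codes and list decoding

A pre-transformed polar code whose information rows all have weight at least $d$ is a subcode of some $\mathcal C_T$. Hence (5) applies to it, and so does (8) when $T$ is linear.

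The same bound holds inside the decoder. A *path* at stage $I$ is a prefix $(u_J(c))_{J\le I}$ of a codeword. Its *metric* is the least Hamming distance from the received word to a word, not necessarily a codeword, with that prefix. This is the min-sum metric for hard decisions (cf. [17]).

**Theorem 3.** Fix $\lambda\ge2$, and consider any subcode of $\mathcal C_T$ with $T$ linear. For every received word and every stage, at most $2^{O(m^{k+1})}$ paths have metric at most $\lambda d$. Consequently, an SCL decoder that keeps this many paths of smallest metric finds every codeword within distance $\lambda d$.

*Proof.* See Appendix E. ∎

**Remark 2.** For RM$(m,r)$ under (3), the output alone can contain $2^{\Omega(m^{k+1})}$ codewords. So the order of the exponent in Theorem 3 cannot be lowered.

## IV. Conclusion

For fixed $k\ge1$ and $r/m$ bounded away from 0 and 1, the worst linear pre-transformation of RM$(m,r)$ has $2^{\Theta(m^{k+1})}$ codewords of weight at most $2^kd$, as does the original code. The worst nonlinear one has $2^{\Theta(m^{k+2})}$. We determined the leading constant of the exponent only in the nonlinear case. We do not know whether the identity maximizes that constant among linear pre-transformations.

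## Appendix A

*Proof of Lemma 2.* For a bit string $\sigma$, let $\mu(\sigma)$ be the least weight of a word whose coefficient sequence begins with $\sigma$. Thus $\mu(\sigma)=\min\{\mu(\sigma,0),\mu(\sigma,1)\}$.

Fix $E\in\mathcal E$ and $I\in\mathcal I$. Let $\sigma=(u_J(E))_{J<I}$ and $\beta=u_I(E)$, and let $E'$ attain $\mu(\sigma,1-\beta)$. By Lemma 1(a), $E+E'$ contains an $I$-graph $P$, and the coefficients of $E'+P$ begin with $(\sigma,\beta)$. On $P$, the word $E'$ is the complement of $E$, so $|E'+P|=|E'|-|P|+2|P\cap E|$. Hence
$$\mu(\sigma,1-\beta)-\mu(\sigma,\beta)\ge2^{|I|}\big(1-2\rho_I(E)\big).\tag{9}$$

Call $I$ a *tie* for $E$ if $|\mu(\sigma,0)-\mu(\sigma,1)|\le\epsilon d$. By (9), every tie is heavy, so there are at most $h$ ties.

Call $I$ an *exception* if $\mu(\sigma,\beta)>\mu(\sigma,1-\beta)+\epsilon d$. Along the prefixes of $E$, the function $\mu$ is nondecreasing and at most $\lambda d$. It grows by more than $\epsilon d$ at each exception, so there are at most $\lambda/\epsilon$ exceptions.

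Record the set of exceptions of $E$ and the string of its coefficients at ties, padded to length $h$. Two distinct members of $\mathcal E$ first differ at some $I\in\mathcal I$, and they have the same ties up to and including $I$. If $I$ is a tie, their strings differ. Otherwise $I$ is an exception for exactly one of them. The record therefore determines $E$, and $|\mathcal E|\le2^h(N+1)^{\lambda/\epsilon}$. ∎

## Appendix B

*Proof of Lemma 3.*

*Step 1: an energy inequality.* We show that for every $J$ there are numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\le|E|$ such that, for all $I$,
$$2^{|I|}\rho_I(E)\le2^{|I\cap J|}\rho_J(E)+\sum_{j\in I\triangle J}\sqrt{2^{|I\cup J|}\Delta_j}.\tag{10}$$

Set $\Phi(x)=E(x)\in\{0,1\}$ for $x\in\mathbb F_2^m$. For a prefix $\xi=(x_0,\dots,x_{j-1})$ with $j<m$, define real numbers by
$$\begin{aligned}
\Phi(\xi)&=\Phi(\xi0)+\Phi(\xi1),&\delta(\xi)&=|\Phi(\xi0)-\Phi(\xi1)|&&\text{if }j\in J,\\
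\Phi(\xi)&=\max\{\Phi(\xi0),\Phi(\xi1)\},&\delta(\xi)&=\min\{\Phi(\xi0),\Phi(\xi1)\}&&\text{if }j\notin J.
\end{aligned}$$
This recursion optimizes over all $J$-graphs, so $\Phi(\emptyset)=2^{|J|}\rho_J(E)$.

Let $n_j=2^{|J\setminus[j]|}$ and $Q_j=n_j^{-1}\sum_{\xi\in\mathbb F_2^j}\Phi(\xi)^2$. In both cases,
$$\Delta_j:=Q_{j+1}-Q_j=n_j^{-1}\sum_{\xi\in\mathbb F_2^j}\delta(\xi)^2\ge0.$$
Therefore $\sum_j\Delta_j\le Q_m=|E|$.

Take an $I$-graph attaining $\rho_I(E)$, and let $P_j$ be its set of prefixes of length $j$. Put $H_j=\sum_{\xi\in P_j}\Phi(\xi)$ and $S_j=\sum_{\xi\in P_j}\delta(\xi)$. Then
$$H_{j+1}\le\begin{cases}H_j&j\notin I\triangle J,\\H_j+S_j&j\in I\setminus J,\\(H_j+S_j)/2&j\in J\setminus I.\end{cases}$$
Hence $H_m\le2^{-|J\setminus I|}H_0+\sum_{j\in I\triangle J}S_j$. Here $H_m=2^{|I|}\rho_I(E)$ and $H_0=2^{|J|}\rho_J(E)$. By Cauchy-Schwarz, $S_j^2\le|P_j|\,n_j\Delta_j\le2^{|I\cup J|}\Delta_j$. This proves (10).

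*Step 2: clustering.* For each $I\in\mathcal I$, choose an $I$-graph $P_I$ with $|P_I\cap E|\ge2^{|I|}/4\ge2^s/4$. In particular, $2^{|I|}\le4\lambda2^s$. By Lemma 1(b),
$$|P_I\cap P_{I'}|\le4\lambda\,2^{s-|I\triangle I'|/2}.$$
Let $p=\lceil8\lambda\rceil$, and choose an integer $R$ with $4p^22^{-R/2}<1$. If $p$ members of $\mathcal I$ had pairwise symmetric differences larger than $R$, inclusion-exclusion would give
$$|E|\ge p2^s/4-4\lambda p^22^{s-R/2}>\lambda2^s.$$
So fewer than $p$ Hamming balls of radius $R$ cover $\mathcal I$. One of them, with center $I_0$, contains more than $Cm^h/p$ members.

*Step 3: a sunflower.* Let $M$ be a constant. By a sunflower we mean $M$ sets $Y\cup B_1,\dots,Y\cup B_M$, where $Y,B_1,\dots,B_M$ are pairwise disjoint and every $|B_i|>h$.

A family of subsets of $[m]$ of size at most $R$ with no sunflower has $O(m^h)$ members. Indeed, only $O(m^h)$ sets have size at most $h$. A maximal disjoint collection of larger members has fewer than $M$ sets, so some set of at most $MR$ elements meets every larger member. For each such element, take the members containing it and delete it from them. The resulting family has no sunflower, and induction on $R$ applies.

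For large $C$, the sets $I\triangle I_0$ from Step 2 therefore contain a sunflower. Put $J=I_0\triangle Y$. We obtain $M$ members $I\in\mathcal I$ whose differences $I\triangle J$ are pairwise disjoint and have sizes in $(h,R]$. For one of them, $\sum_{j\in I\triangle J}\Delta_j\le\lambda2^s/M$. The sum in (10) is then at most
$$R\sqrt{2^R\lambda/M}\;2^{|I|}\le\epsilon\,2^{|I|}\rho_I(E),$$
provided $M$ was chosen large enough. Now (10) gives the lemma. ∎

## Appendix C

*Proof of Lemma 5.* Put $n=s+k$ and $\theta=1-\lambda/2^{k+1}>0$, so that $|W|\le(1-\theta)2^{n+2}$. We may assume $\epsilon<\min\{\theta/31,10^{-4}\}$.

Let $\mathcal Z$ be a set of words with $|z\setminus W|\le\epsilon2^s$ in which no sum of two distinct members is $s$-plain. We prove that $|\mathcal Z|\le2^{O(m)}$.

*Step 1: the possible cores.* Let $e$ be a sum of two members of $\mathcal Z$. Then $|e\setminus W|\le2\epsilon2^s$. If $I$ is a core of $e$, some $I$-graph $P$ satisfies
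$$|P\setminus(e\cap W)|\le4\epsilon2^n.\tag{11}$$
Define
$$\mathcal I=\{I:|I|=n,\ \rho_I(W)\ge1-4\epsilon\},\qquad\mathcal J=\{J:|J|=n+1,\ \rho_J(W)\ge1-5\epsilon\}.$$
By (11), every core of $e$ lies in $\mathcal I$. Lemma 1(c) gives $|\mathcal J|\le t$, as in the proof of Lemma 4.

All but $O(1)$ members of $\mathcal I$ have the form $J\setminus\{a\}$ with $J\in\mathcal J$. Otherwise, apply Lemma 3 to the remaining members, with $E=W$, $h=0$, and $(n,4)$ in place of $(s,\lambda)$. We obtain $I\ne J$ with $\rho_J(W)\ge(1-5\epsilon)2^{|I\setminus J|}$. This forces $I\subset J$, and the bound on $|W|$ then forces $|J|=n+1$. So $J\in\mathcal J$, a contradiction.

For $J\in\mathcal J$, let $G_J$ be the set of points of $W$ that share their image under $\pi_J$ with no other point of $W$. Then
$$2^{n+1}\ge|G_J|\ge2|\pi_J(W)|-|W|\ge(\theta-5\epsilon)2^{n+2}\ge\theta2^{n+1}.\tag{12}$$

For $a\in J$, an *$a$-half* is a word $x_a+\phi$, where $\phi$ depends only on the $x_j$ with $j\in J$ and $j<a$. Call $a$ *regular for $J$* if every $a$-half contains at least $|G_J|/2-\epsilon2^n$ points of $G_J$.

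At most $\epsilon^{-2}$ elements of $J$ are not regular. To see this, choose a violating $a$-half $H_a$ for each of them. The functions $(-1)^{H_a}$ are orthonormal for the uniform measure on $\mathbb F_2^J$. Each has inner product greater than $\epsilon$ with the indicator of $\pi_J(G_J)$, so Bessel's inequality gives the claim.

Call $I\in\mathcal I$ *sporadic* if it is not of the form $J\setminus\{a\}$ with $J\in\mathcal J$ and $a$ regular for $J$. We have shown that there are $O(1)$ sporadic sets.

*Step 2: coloring the pairs.* Give each pair in $\mathcal Z$, with sum $e$, the first applicable color in the following list.

1. One color for $|e|>\lambda'2^s$.
2. For each $J\in\mathcal J$, one color for $|e\cap G_J|>|G_J|/2+\epsilon2^n$.
3. For each sporadic $I$, one color for $I$ being a core of $e$.
4. For each $J\in\mathcal J$, one color for $J\setminus\{a\}$ being a core of $e$ for some regular $a$. We *label* the pair with one such $a$.

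Every pair receives a color, and the number $p$ of colors is $O(1)$.

The colors of types 1–3 have only cliques of bounded size. Among $q$ words, a point separates at most $q^2/4$ pairs. So for any set $S$, the average of $|e\cap S|$ over the pairs is at most $\frac q{2(q-1)}|S|$. Taking $S=W$ handles type 1, since $\lambda'-2\epsilon>\lambda$. Taking $S=G_J$ handles type 2.

For type 3, more than $2^n/5$ fibers of $\pi_I$ contain at most four points of $W$. Among 17 words, two agree on the points of $W$ in any given such fiber. So for one of the 136 pairs, $e\cap W$ misses more than $2^n/680$ fibers. This contradicts (11).

*Step 3: triangles of type 4.* We claim that in every triangle of a single color of type 4, the largest label occurs exactly twice.

Let the color correspond to $J$, and write $G=G_J$. Consider a pair with sum $e$ and label $a$, and take a $(J\setminus\{a\})$-graph $P$ satisfying (11). On $P$, the coordinate $x_a$ is a function of the earlier coordinates in $J$. Thus $H=\pi_J^{-1}(\pi_J(P))$ is an $a$-half.

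Each point of $G\cap H$ has the same image under $\pi_J$ as a point of $P$, and this assignment is injective. If that point of $P$ lies in $W$, the two points coincide. Hence $|(G\cap H)\setminus e|\le4\epsilon2^n$.

The pair is not of type 2 and $a$ is regular, so $|G\cap e|\le|G\cap H|+2\epsilon2^n$. Therefore
$$|G\cap(e+H)|\le10\epsilon2^n.$$
The three sums in a triangle add to zero. The three corresponding halves thus satisfy $|G\cap(H_1+H_2+H_3)|\le30\epsilon2^n$.

If the largest label $a$ occurred once or three times, $H_1+H_2+H_3$ would be an $a$-half. By regularity and (12), it would contain at least $(\theta-\epsilon)2^n>30\epsilon2^n$ points of $G$. This proves the claim.

*Step 4: greedy selection.* Start with $S=\mathcal Z$. While $|S|\ge2$, choose a pivot $z\in S$, and split $S\setminus\{z\}$ by the color of the pair formed with $z$. Split each part of type 4 in two, according to whether the label equals the largest label of that color occurring within $S$. Replace $S$ by the largest part, which has at least $|S|/(4p)$ members.

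A color of type 1–3 is selected $O(1)$ times, because the pivots of those rounds form a clique of that color. When a color of type 4 is selected, its largest label disappears from $S$. Indeed, a surviving pair with that label would form a triangle with $z$ that violates Step 3. So each such color is selected at most $m$ times.

There are thus $O(m)$ rounds, and $|\mathcal Z|\le(4p)^{O(m)}$. ∎

## Appendix D

*Proof of (8).* Let $\Lambda(\lambda)$ be the largest number of words of weight at most $\lambda2^s$ in a coset of an $s$-separated linear space. The maximum is over all $s\ge0$ and all cubes of dimension at most $m$.

Fix $k\ge1$. For every constant $\lambda<2^k$, the proof of (5) shows that an $s$-separated set of words of weight at most $\lambda2^s$ has size $2^{O(m^{k+1})}$. It therefore suffices to prove
$$\log\Lambda(\lambda)\le\log\Lambda(\lambda-\tfrac14)+O(m^{k+1})\qquad(2^k\le\lambda<2^{k+1}),\tag{13}$$
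and to apply (13) a bounded number of times.

Let $\mathcal C$ be an $s$-separated linear space. Let $\mathcal E$ be the set of words of weight at most $\lambda d$ in one of its cosets. If $s=0$, then $|\mathcal E|\le(N+1)^\lambda$, so assume $s\ge1$.

*Step 1: fixing a core and a prefix.* By (7), at most $2^{O(m^{k+1})}$ members of $\mathcal E$ have no core. Group the others by their last core $J$ in the row order, and consider one of these at most $2^m$ groups.

For each prefix $(u_I(E))_{I\le J}$ occurring in the group, choose one member $E$ and a $J$-graph $P_E$ attaining $\rho_J(E)$. Then
$$|E+P_E|\le\big(\lambda-(1-4\epsilon)2^k\big)d,$$
and the factor in front of $d$ is a constant smaller than $2^k$. Adding $P_E$ flips $u_J$ and leaves the earlier coefficients unchanged. So the chosen words $E+P_E$ are distinct and $s$-separated. Hence at most $2^{O(m^{k+1})}$ prefixes occur.

It remains to bound the set $\mathcal E'$ of members with a given last core $J$ and a given prefix. Its pairwise sums lie in the linear space
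$$\mathcal D=\{c\in\mathcal C:u_I(c)=0\text{ for all }I\le J\}.$$

*Step 2: partial sums.* Let $b_1<\dots<b_\ell$ be the elements of $[m]\setminus J$, and put
$$\Omega_i=J\cup\{b_1,\dots,b_i\},\qquad\mathcal B_i=\{I:\max(I\triangle J)=b_i\}.$$
The blocks $\mathcal B_1,\dots,\mathcal B_\ell$ partition the sets $I>J$ into consecutive intervals. Every member of $\mathcal B_i$ contains $b_i$ and is a subset of $\Omega_i$. Every subset of $\Omega_{i-1}$ precedes $\mathcal B_i$.

For a word $c$, let $c_i$ be the word on $\mathbb F_2^{\Omega_i}$ obtained by summing over the other variables. Its coefficients are the $u_I(c)$ with $I\subseteq\Omega_i$. Let $c_i^0,c_i^1$ be its restrictions to $x_{b_i}=0,1$, so that $c_i^0+c_i^1=c_{i-1}$.

If $0\ne c\in\mathcal D$ and $\operatorname{ld}(c)\in\mathcal B_j$, then $c_i=0$ for $i<j$, and $\operatorname{ld}(c_i)=\operatorname{ld}(c)$ for $i\ge j$. Moreover, $c_j$ does not depend on $x_{b_j}$, so $\operatorname{ld}(c_j^0)=\operatorname{ld}(c)\setminus\{b_j\}$. Consequently:

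- $\mathcal F_i=\{c_i:c\in\mathcal D\}$ is an $s$-separated linear space;
- $\mathcal D_i=\{c_i^0:c\in\mathcal D,\ c_{i-1}=0\}$ is an $(s-1)$-separated linear space.

The words $E_i$ with $E\in\mathcal E'$ form a tree, in which $E_i$ is a child of $E_{i-1}$. The root $E_0$ is fixed by the prefix, and the leaves $E_\ell=E$ are the members of $\mathcal E'$.

*Step 3: every node has at most $2^{O(m^{k+1})}$ children.* We first show that each $E\in\mathcal E'$ has $O(m^{k+1})$ heavy sets in any one block $\mathcal B_i$.

By Lemma 4, it suffices to count the sets $I=(J'\setminus B)\cup\{b\}\in\mathcal B_i$ of the form (4). Since $J$ is the last core, $J'\le J<I$, and so $b=\max(I\triangle J')$. If $J'$ and $J$ differ above $b_i$, then $b=\max(J\triangle J')$. Otherwise $J'\le J$ gives $b_i\notin J'$, and then $b=b_i$. In both cases $J'$ and $i$ determine $b$. So there are at most $t\binom{s+k}{k+1}$ such sets.

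Now choose one leaf below each child of a node at depth $i-1$. By Step 2, their pairwise sums have leading sets in $\mathcal B_i$. Lemma 2 gives the claim.

*Step 4: nodes with many tight children.* Along every path,
$$|E_i|=|E_{i-1}|+2|E_i^0\setminus E_{i-1}|.$$
In particular, every node has weight at most $\lambda d$. Call the child $E_i$ *tight* if $|E_i^0\setminus E_{i-1}|\le\epsilon d/2$. A path contains at most $\lambda/\epsilon$ children that are not tight. Call a node *rich* if it has more than $2^{Cm}$ tight children, with $C$ as in Lemma 5.

Let $W$ be a rich node at depth $i-1$. Its tight children have distinct restrictions $E_i^0$, whose pairwise sums lie in $\mathcal D_i$. Apply Lemma 5 to these restrictions, with $s-1$ in place of $s$. We obtain a nonzero $(s-1)$-plain word $e\in\mathcal D_i$ with $|e\setminus W|\le\epsilon d$. By Lemma 1(a), $|e|\ge d/2$. Hence
$$|W+e|=|W|-|e|+2|e\setminus W|\le(\lambda-\tfrac14)d.$$

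The space $\mathcal D_i$ does not depend on $W$, so (7) leaves at most $2^{O(m^{k+1})}$ possibilities for $e$. For each $e$, the words $W+e$ lie in one coset of $\mathcal F_{i-1}$. Summing over $i$, the tree has at most $2^{O(m^{k+1})}\Lambda(\lambda-\frac14)$ rich nodes.

*Step 5: counting the leaves.* We describe a leaf by the following data.

1. The last rich node on its path, or the root if there is none. This costs $\log\Lambda(\lambda-\frac14)+O(m^{k+1})$ bits.
2. The depths at which the path is not tight. This costs at most $m$ bits.
3. The first child after the named node, and all later children that are not tight. There are $O(1)$ of these, so by Step 3 they cost $O(m^{k+1})$ bits.
4. The remaining later children. Each is a tight child of a node that is not rich, so together they cost $O(m^2)$ bits.

Since $k\ge1$, these bounds and Step 1 give (13). ∎

## Appendix E

*Proof of Theorem 3.* It suffices to treat $\mathcal C=\mathcal C_T$. Fix the received word $y$ and a stage $I^*$. For each path of metric at most $\lambda d$, choose a codeword $c$ with that prefix. Choose also a word $E$ of weight at most $\lambda d$ whose coefficients agree with those of $c+y$ up to $I^*$.

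For distinct paths, $\operatorname{ld}(E+E')=\operatorname{ld}(c+c')\le I^*$, so the words $E$ are $s$-separated. The counting in Step 1 of Appendix D uses only this property. At a cost of $O(m^{k+1})$ bits, we may therefore restrict to words with a given last core $J$ and given coefficients up to $J$.

If $J\ge I^*$, only one path remains. Otherwise $I^*\in\mathcal B_i$ for some $i$, and the corresponding codewords differ by members of $\mathcal D$. Every subset of $\Omega_{i-1}$ precedes $I^*$, so $E_{i-1}=(c+y)_{i-1}$. Thus $E_{i-1}$ lies in a fixed coset of $\mathcal F_{i-1}$ and has weight at most $\lambda d$. It takes at most $\Lambda(\lambda)\le2^{O(m^{k+1})}$ values.

For each value, the pairwise sums of the remaining words $E$ have leading sets in $\mathcal B_i$. Lemma 2 and the count of heavy sets in Step 3 of Appendix D bound their number by $2^{O(m^{k+1})}$. This proves the bound on the number of paths.

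Every prefix of a codeword within distance $\lambda d$ of $y$ has metric at most $\lambda d$. The decoder therefore never discards it. ∎
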